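# Normalized Cuts on a Three-Row Grid: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem, due to Papadimitriou and published by Shi and Malik, that the normalized cut problem is NP-complete on grids with nonnegative edge weights written in binary. The reduction encodes $n$ integers in a $3\times n$ grid. Each integer is the weight of both edges that attach one middle node to the outer rows. All the intended cuts then have exactly the same weight, and the other cuts are excluded by inspection. The only result assumed is the NP-completeness of PARTITION. The argument extends to square grids and to strictly positive weights.

**Index Terms**—Normalized cut, graph partitioning, grid graphs, NP-completeness.

## 1 Introduction

Thirty years ago, Shi and Malik proposed segmenting an image by minimizing the *normalized cut* of a weighted graph on its pixels. Their method replaces the discrete minimization by an eigenvalue problem. The reason for accepting this relaxation is the one formally stated theorem of their paper [9, Proposition 1], which they credit to Papadimitriou: the discrete problem is NP-complete already on a grid. This is the theorem that we reprove.

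A small normalized cut calls for a light boundary and for two sides of similar volume. It is therefore natural to reduce from the problem of splitting a list of integers into two equal sums. Such a reduction has to settle two questions:

1. How can an integer move between the sides without changing the weight of the boundary?
2. What prevents a few of the integers from forming a side of their own?

The original proof places each integer on an edge and ties that edge to two heavy paths by very light connections. This answers the first question. It makes the second delicate, because light connections are cheap to cut, and the longest calculation in the proof is spent there.

We answer both questions with one choice. The integer $x_i$ is represented by a single node, tied to each heavy path by an edge of weight $x_i$. The node costs $x_i$ whichever path it joins. A group of such nodes that joins neither path has all its connections cut, so its normalized cut exceeds 1.

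Section 2 states the problem, and Section 3 gives the reduction and its proof. For completeness, Section 4 gives the standard short derivation of the other mathematical result of [9], the eigenvalue formulation. Earlier hardness results are discussed in Section 5, and Section 6 concludes. The Appendix treats positive weights and other grid shapes.

## 2 Normalized Cut as a Measure of Balance

Let $G=(V,E)$ be an undirected graph with nonnegative edge weights. The degree of a node is the total weight of its edges, and we require every degree to be positive. A *partition* $(A,B)$ consists of two nonempty complementary subsets of $V$. Write $cut(A,B)$ for the total weight of the edges between them. Write $vol(A)$ for the sum of the degrees in $A$, which is called $assoc(A,V)$ in [9]. Then

$$
Ncut(A,B)=\frac{cut(A,B)}{vol(A)}+\frac{cut(A,B)}{vol(B)}. \tag{1}
$$

If $c$ is the total edge weight, the two volumes add up to $2c$. Writing them as $c+\delta$ and $c-\delta$ gives

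$$
Ncut(A,B)=\frac{2c\cdot cut(A,B)}{c^2-\delta^2}\;\ge\;\frac{2\,cut(A,B)}{c}. \tag{2}
$$

For a cut of positive weight, equality holds exactly when the volumes are equal.

We consider two decision problems, with all numbers written in binary.

- **NCUT on grids.** Given a rectangular grid with nonnegative rational edge weights and positive degrees, and a rational $\theta$, does some partition have $Ncut(A,B)\le\theta$?
- **PARTITION.** Given positive integers $x_1,\dots,x_n$, does some set $S$ of indices satisfy $\sum_{i\in S}x_i=\sum_{i\notin S}x_i$?

As in [9], individual grid edges may have weight zero. PARTITION is NP-complete [3], [5]. We may assume $n\ge3$, since shorter instances are trivial.

## 3 The Reduction

Given $x_1,\dots,x_n$ with sum $s$, weight the $3\times n$ grid as follows (Fig. 1):

1. Both vertical edges of column $i$ get weight $x_i$.
2. The horizontal edges of the top and bottom rows get weight $2s$.
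3. The horizontal edges of the middle row get weight $0$.

The total edge weight is $c=2s(2n-1)$. Take the threshold

$$
\theta=\frac{2s}{c}=\frac1{2n-1}<1 .
$$

```
o--2s--o--2s--o-- ... --o
|      |      |         |
x1     x2     x3        xn
|      |      |         |
o      o      o   ...   o
|      |      |         |
x1     x2     x3        xn
|      |      |         |
o--2s--o--2s--o-- ... --o
```

Fig. 1. The grid built from $x_1,\dots,x_n$. Edges of weight zero are not drawn.

**Proposition 1 [Papadimitriou, in [9]].** *NCUT on grids is NP-complete.*

**Proof.** The problem is in NP, since (1) can be evaluated in polynomial time for a given partition. The construction also takes polynomial time. We show that some partition has $Ncut\le\theta$ if and only if the PARTITION instance has a solution.

For a set $S$ of indices, let $A_S$ consist of the top row and the middle nodes of the columns in $S$, and let $B_S$ be its complement. Exactly one vertical edge is cut in each column, so $cut(A_S,B_S)=s$. By (2), $Ncut(A_S,B_S)\le\theta$ exactly when the two volumes are equal. The outer rows have the same volume, and the $i$th middle node has degree $2x_i$. So the volumes are equal exactly when $S$ solves PARTITION.

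It remains to see that every partition with $Ncut(A,B)\le\theta$ has this form, up to exchanging its sides. By (2), $cut(A,B)\le s$. Hence no edge of weight $2s$ is cut, and each outer row lies within one side. Suppose both rows lie in the same side, say $B$. Then $A$ contains only middle nodes, all of whose edges of positive weight lead to $B$. This gives $cut(A,B)=vol(A)$, so $Ncut(A,B)>1>\theta$ by (1), a contradiction. The outer rows therefore lie on opposite sides, as required. □

The decision question in [9] uses a strict inequality, and the same grid handles that version. Its $Ncut$ values are fractions with denominator $vol(A)\,vol(B)\le c^2$, while $\theta$ has denominator $c$. A value above $\theta$ thus exceeds it by at least $1/c^3$, so

$$
Ncut(A,B)\le\theta\iff Ncut(A,B)<\theta+1/c^3. \tag{3}
$$

### 3.1 Example: Three Integers

For the list $(1,2,3)$, we have $s=6$, $c=60$, and $\theta=1/5$. The set $S=\{3\}$ gives two sides of volume 60, and $Ncut=6/60+6/60=1/5$.

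The list $(1,1,4)$ has the same $s$, $c$, and $\theta$, but no equal split. The best choice of $S$ gives volumes 62 and 58, and $Ncut=180/899>1/5$.

## 4 Relationship to the Eigenvalue Formulation

The relaxation in [9, Section 2.1] also has a short derivation. We claim no novelty for it: apart from the scaling of the indicator vector, it is the one in von Luxburg's tutorial [6, Section 5.3].

Let $W$ be the weight matrix, let $D$ be the diagonal matrix of degrees, and put $L=D-W$. Then

$$
y^TLy=\sum_{\{i,j\}\in E}w_{ij}(y_i-y_j)^2. \tag{4}
$$

Given a partition, let $y$ equal $1/vol(A)$ on $A$ and $-1/vol(B)$ on $B$. Its jump across the cut is $t=1/vol(A)+1/vol(B)$, and

$$
y^TD\mathbf 1=0,\qquad y^TDy=t,\qquad y^TLy=t^2\,cut(A,B).
$$

Consequently,

$$
\frac{y^TLy}{y^TDy}=t\cdot cut(A,B)=Ncut(A,B). \tag{5}
$$

Every vector that takes exactly two values and satisfies $y^TD\mathbf 1=0$ is a multiple of such a $y$. Minimizing $Ncut$ is therefore the same as minimizing the quotient (5) over these vectors.

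Now allow any nonzero real $y$ with $y^TD\mathbf 1=0$. The spectral theorem for $D^{-1/2}LD^{-1/2}$ gives a $D$-orthonormal basis $v_1,v_2,\dots$ with $Lv_j=\lambda_jDv_j$. By (4), we may take $0=\lambda_1\le\lambda_2\le\cdots$ and $v_1$ constant. The constraint says that $y=\sum_{j\ge2}\alpha_jv_j$, and the quotient becomes $\sum_{j\ge2}\lambda_j\alpha_j^2/\sum_{j\ge2}\alpha_j^2$. Its minimum is $\lambda_2$, attained at $v_2$.

## 5 Relationship to Other Hardness Results

Park and Phillips [8] proved that the minimum quotient cut problem is weakly NP-hard on planar graphs. Daneshgar and Javadi [2, Theorem 6] reduced PARTITION to isoperimetric and normalized cut problems on bipartite graphs of treewidth two. In both settings, node weights are specified independently of edge weights. In Proposition 1, the node weights must be the degrees and the graph must be a grid.

Šíma and Schaeffer [10] proved that minimum conductance is NP-complete on general unweighted graphs. A Utrecht thesis [7] proves hardness of normalized cut for unweighted graphs and for claw-free, split, and complete graphs. It also gives a quadratic algorithm for outerplanar graphs. These include grids with one or two rows, so three rows are the fewest possible unless P = NP. Our comparison with the works above concerns their statements, none of which is the grid theorem. We do not exclude that gadgets similar to ours occur in their proofs.

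Indeed, joining each of $n$ nodes equally to two terminals, so that all cuts separating the terminals have the same weight, is an established device. Chlamtáč, Krauthgamer, and Raghavendra [1, Theorem A.1] use it on $K_{2,n}$ for sparsest cut with general demands, and [4] records its earlier history. Contracting the outer rows of Fig. 1 gives a weighted $K_{2,n}$.

### 5.1 Comparison with the Original Proof

Papadimitriou's argument in [9] is the closest work, and the only earlier proof of the grid theorem that we know. We take from it the reduction from PARTITION, the two heavy paths with the integers between them, and the use of volume balance to detect an equal split. Our change is to let $x_i$ be the weight of the attaching edges themselves. This removes three parts of the argument.

1. **The tuning of weights.** For integers with sum $2k$, the original uses a large weight $M>2k^2$ and a small weight $a<1/n$. We have no small weight, and the heavy edges need only weigh more than $s$.
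2. **The error in the balance.** The light edges of the original add an imbalance that depends on how many integers lie on each side. It has to be bounded and absorbed into the threshold. In our grid, equal sums give exactly equal volumes.
3. **The estimate for a detached middle group.** The original bounds the normalized cut of such a group by a function of its size, minimizes that function, and compares the result with the threshold through a chain of polynomial inequalities. The identity $cut(A,B)=vol(A)$ replaces this calculation.

Both proofs rely on weights written in binary, and neither establishes strong NP-hardness.

## 6 Conclusion

The NP-completeness of normalized cut on weighted grids follows from a three-row construction and two elementary facts. Among cuts of the same positive weight, the criterion prefers equal volumes. A side with no internal edge weight forces a value above 1. Placing each integer on the two edges of a single node lets these facts carry the whole reduction.

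## Appendix

### Positive Weights and Other Grid Shapes

The following extension is not needed for Proposition 1. It shows that neither the zero weights nor the narrow shape of Fig. 1 is essential.

**Proposition 2.** *NCUT is NP-complete on square grids, and on grids with any fixed number $r\ge3$ of rows, even when all edge weights are strictly positive rationals written in binary.*

**Proof.** Membership in NP is as before. Take an $r\times n$ grid, with $r=n$ in the square case. Row 2 serves as the middle row: its horizontal edges have weight 0, and both vertical edges at its $i$th node have weight $x_i$. Rows $3,\dots,r$ form a connected block. Let $q$ be the number of edges inside this block, and give each of them weight $2s(n-1)$. Give each of the $n-1$ edges of row 1 weight $2sq$.

Row 1 and the lower block now have equal volumes, and each is connected by edges of weight greater than $s$. With $c$ the new total weight, $\theta=2s/c$ is less than 1. These are the only properties of the outer rows and the threshold used in Proposition 1. That proof and (3) show that a solvable instance has a partition of value $\theta$, while in an unsolvable instance every partition has value at least

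$$
\theta+1/c^3>\theta(1+3\eta),\qquad\text{where }\eta=\frac1{3c^3}.
$$

Now raise the $n-1$ zero weights to $\eta/(2n)$. Before this change, every cut and every volume was at least 1, because the edges of positive integer weight connect the grid. Each of these quantities increases by less than $\eta$. Every $Ncut$ value is therefore multiplied by a factor strictly between $1/(1+\eta)$ and $1+\eta$.

A solvable instance now has a partition of value below $\theta(1+\eta)$. In an unsolvable instance, every value exceeds

$$
\theta\,\frac{1+3\eta}{1+\eta}>\theta(1+\eta),
$$

since $0<\eta<1$. The threshold $\theta(1+\eta)$ thus separates the two cases, whether or not the inequality in the question is strict. All numbers used have polynomial length. □
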